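# Robust Economic MPC without Terminal Conditions: Error-Free Performance Bounds for Strictly Invariant Tubes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tube-based economic Model Predictive Control (MPC) without terminal conditions is known to match the cost of the robust optimal steady state up to a horizon-dependent error, under strict dissipativity and controllability. We remove both the error and these assumptions for continuous systems with compact constraints whose tube is invariant with a positive margin. The scheme optimizes the prediction length, allows small defects in the prediction, and corrects the first move. Beyond a system-dependent horizon, its average cost is no larger than that of any admissible nominal trajectory from the initial tube, and the excess over every time interval is bounded by a constant. Beyond an explicit horizon, the error is at most of order $1/N$, which is sharp for the scheme. With strict dissipativity, a continuous storage function, a reachable steady state and a suitable defect penalty, long horizons bring the real state into the optimal tube in finite time.

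## 1. Introduction

Economic MPC optimizes an operating cost directly. Its guarantees usually rest on terminal conditions, whose design requires knowledge of a good operating regime. Grüne (2013) and Grüne and Stieler (2014) showed that strict dissipativity and controllability can take their place, at the price of an error that vanishes as the horizon $N$ tends to infinity.

For disturbed systems, tube-based schemes with terminal conditions were developed by Bayer et al. (2014, 2018). Schwenkel et al. (2020, Theorem 1) dropped the terminal conditions. They proved recursive feasibility and
$$J_\infty^{\rm cl}\le \ell_{\rm s}+\varepsilon_1(N-1),\qquad \varepsilon_1(N)\to0,$$
where $\ell_{\rm s}$ is the cost of the robust optimal steady state (ROSS). Besides compactness and an invariant tube, they assume a Lipschitz cost, an interior ROSS, strict dissipativity, exponential reachability and local controllability. Klöppelt et al. (2021) added approximate transient optimality. In the nominal case, multi-step and discounted schemes cover periodic operation, again under dissipativity and controllability and with an error term (Müller and Grüne, 2016; Schwenkel et al., 2024a,b). Zanon and Faulwasser (2018) remove the steady-state offset by means of a terminal penalty.

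Our main result, Theorem 1, replaces the five assumptions just listed by one: the tube is invariant with a positive margin, however small. For a modified scheme without terminal cost or terminal constraint, and for all sufficiently large $N$, we prove
$$J_T^{\rm cl}\le \ell^\star(z)+\frac{K\Delta}{T}\qquad\text{for all }T\ge1 .$$
Here $\ell^\star(z)$ is the best nominal average cost from the initial nominal state, $K$ is a covering number, and $\Delta$ bounds the stage cost. There is no error term in $N$, and $\ell^\star(z)\le\ell_{\rm s}$ whenever the ROSS is asymptotically reachable.

We also give constants without covering numbers for linear systems with convex constraints, and an $O(1/N)$ bound without a margin under the earlier assumptions. Theorem 2 proves practical convergence under strict dissipativity without local controllability. Examples show that the earlier scheme does not satisfy our bound and that the margin cannot simply be omitted.

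Several ingredients are classical. The free nominal initial state is due to Mayne et al. (2005). Tubes defined by set inclusions appear in Langson et al. (2004), and variable horizons in Michalska and Mayne (1993). Our predictions are pseudo-orbits as in Conley (1978), and we decompose walks into cycles as in the minimum mean cycle problem (Karp, 1978). The controller itself constructs no grid and searches for no cycle.

*Notations.* Norms are Euclidean, $B_\rho$ is the closed ball of radius $\rho$ about the origin, and $\oplus$ is the Minkowski sum. The class $\mathcal K_\infty$ consists of the continuous, strictly increasing, unbounded functions on $[0,\infty)$ that vanish at zero.

## 2. Problem Setup

Consider
$$x(t+1)=f(x(t),u(t),w(t)),\qquad w(t)\in\mathbb W,$$
with constraints $(x(t),u(t))\in\mathbb Z$ and stage cost $L$. As in Schwenkel et al. (2020), we use a feedback parameterization $u=\pi(x,v)$ and write $f_\pi$, $L_\pi$, $\mathbb Z_\pi$ for the resulting dynamics, cost and constraints. For a nominal pair $\xi=(z,v)$, let $F(\xi)=f_\pi(z,v,0)$. A tube cross section $\Omega$ defines the tightened constraints
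$$\bar{\mathbb Z}=\{(z,v)\in\mathbb Z_\pi \mid (z+e,v)\in\mathbb Z_\pi\ \text{for all } e\in\Omega\}.$$
The nominal stage cost $\ell$ may be, for instance, $L_\pi$ or $L_\pi^{\max}(z,v)=\max_{e\in\Omega}L_\pi(z+e,v)$.

**Assumption 1.** The sets $\Omega$ and $\bar{\mathbb Z}$ are nonempty and compact, and $F$ and $\ell$ are continuous on $\bar{\mathbb Z}$.

By adding a constant to the cost, we arrange that $0<\ell\le\ell_{\max}$ on $\bar{\mathbb Z}$.

**Assumption 2.** There is $\rho>0$ such that for all $(z,v)\in\bar{\mathbb Z}$, $e\in\Omega$ and $w\in\mathbb W$,
$$\{f_\pi(z+e,v,w)-F(z,v)\}\oplus B_{4\rho}\subseteq\Omega. \tag{1}$$

**Remark 1.** For $\rho=0$, (1) is ordinary robust invariance. If the error satisfies $|e^+|\le\kappa|e|+\bar w$ in some norm with $\kappa<1$, then every ball of radius greater than $\bar w/(1-\kappa)$ in that norm satisfies Assumption 2. For stable linear error dynamics, it suffices to add an arbitrarily small Lyapunov ellipsoid to an invariant set. All benchmarks below refer to the set $\Omega$ actually used.

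An *admissible trajectory* is a sequence $\xi(k)=(z(k),v(k))\in\bar{\mathbb Z}$ with $z(k+1)=F(\xi(k))$. Let $\bar{\mathbb X}_\infty$ be the set of initial states of infinite admissible trajectories. For $z\in\bar{\mathbb X}_\infty$, define
$$\ell^\star(z)=\inf\ \liminf_{T\to\infty}\frac1T\sum_{k=0}^{T-1}\ell(\xi(k)),$$
with the infimum over admissible trajectories starting at $z$.

A ROSS $\xi_{\rm s}=(z_{\rm s},v_{\rm s})$ minimizes $\ell$ over the steady states in $\bar{\mathbb Z}$, and $\ell_{\rm s}=\ell(\xi_{\rm s})$. *Strict dissipativity* means that there are a bounded function $\lambda$ and $\alpha\in\mathcal K_\infty$ with
$$\lambda(F(\xi))-\lambda(z)\le\ell(\xi)-\ell_{\rm s}-\alpha(\|\xi-\xi_{\rm s}\|)\quad\text{for all }\xi=(z,v)\in\bar{\mathbb Z}. \tag{2}$$
In that case we write $\lambda_{\max}=\sup|\lambda|$. Theorem 1 requires neither (2) nor the existence of a steady state.

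Partition the projection of $\bar{\mathbb Z}$ onto the state space into at most $K$ *cells* of diameter at most $\rho$. Only the number $K$ enters the controller. Choose a continuous nondecreasing penalty $\sigma:[0,\infty)\to[0,\infty)$ with $\sigma(0)=0$. We use $\sigma=0$ for performance and a nonzero $\sigma$ in Section 4. Put
$$M=K+1,\qquad\bar\sigma=\sigma(2\rho),\qquad\Delta=\ell_{\max}+\bar\sigma .$$

**Definition 1.** A *plan* $p$ of length $|p|=\tau\ge1$ is a sequence $\xi(0),\dots,\xi(\tau-1)\in\bar{\mathbb Z}$ whose *defects* $\|z(k+1)-F(\xi(k))\|$ are at most $\rho$. Its cost is
$$J(p)=\sum_{k=0}^{\tau-1}\ell(\xi(k))+\sum_{k=0}^{\tau-2}\sigma\big(\|z(k+1)-F(\xi(k))\|\big).$$

Let $N>M$, and let $\mathcal V_N(x)$ be the least cost of a plan of length $N$ with $x-z(0)\in\Omega$. At time zero we compute the number
$$g=\frac{\mathcal V_N(x(0))+M\bar\sigma}{N-M}>0 \tag{3}$$
and set $J^g(p)=J(p)-g|p|$. Let $\Omega_\rho=\{e\mid\{e\}\oplus B_\rho\subseteq\Omega\}$. At each time $t$, the controller performs three steps.

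1. Solve the optimal control problem (OCP)
$$\Phi_t=\min\big\{J^g(p)+\sigma(\|z(0)-\hat z_t\|)\ \big|\ |p|\le N,\ x(t)-z(0)\in\Omega_\rho\big\}. \tag{4}$$
At $t=0$, omit the term with $\hat z_0$ and use $\Omega$ in place of $\Omega_\rho$. Denote a minimizer by $p_t$ and its first pair by $\xi_t=(z_t,v_t)$. Set $\hat z_{t+1}=F(\xi_t)$.

2. Correct the first move by choosing
$$\tilde\xi_t=(\tilde z_t,\tilde v_t)\in\arg\min\big\{\ell(z,v)\ \big|\ (z,v)\in\bar{\mathbb Z},\ x(t)-z\in\Omega,\ \|F(z,v)-\hat z_{t+1}\|\le\rho\big\}. \tag{5}$$

3. Apply $u(t)=\pi(x(t),\tilde v_t)$.

Problem (4) amounts to $N$ fixed-horizon problems, none of which has a terminal cost or terminal constraint. By compactness, all minima are attained when the problems are feasible. The results below hold for every choice of global minimizers and every disturbance sequence.

Finally, uniform continuity gives $r\in(0,\rho]$ such that $\|F(\xi)-F(\xi')\|\le\rho$ whenever $\xi,\xi'\in\bar{\mathbb Z}$ and $\|\xi-\xi'\|\le r$.

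**Lemma 1.** *Let Assumptions 1 and 2 hold, and let (4) be feasible at time $t$. Then (5) is feasible, $(x(t),u(t))\in\mathbb Z$, and the following hold.*

*(i) Every plan of length at most $N$ that starts within $2\rho$ of $\hat z_{t+1}$ is feasible for (4) at time $t+1$.*

*(ii) We have $\ell(\tilde\xi_t)\le\ell(\xi_t)$. If $t\ge1$, then $\ell(\tilde\xi_t)\le\ell(\xi)$ for every $\xi\in\bar{\mathbb Z}$ with $\|\xi-\xi_t\|\le r$.*

*Proof.* The pair $\xi_t$ is feasible for (5). For $t\ge1$, so is every pair in $\bar{\mathbb Z}$ within $r$ of it, by $x(t)-z_t\in\Omega_\rho$ and the choice of $r$. This proves (ii). Constraint satisfaction follows from the definition of $\bar{\mathbb Z}$. If $\|y-\hat z_{t+1}\|\le2\rho$, then $\|y-F(\tilde\xi_t)\|\le3\rho$. Hence (1) gives $x(t+1)-y\in\Omega_\rho$, which proves (i). ∎

## 3. Performance Bound

We want to bound
$$J_T^{\rm cl}=\frac1T\sum_{t=0}^{T-1}\ell(\tilde\xi_t),\qquad J_\infty^{\rm cl}=\limsup_{T\to\infty}J_T^{\rm cl}.$$
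Without controllability, a shifted plan need not have any extension. Instead of extending it, we use the fact that a plan becomes feasible again whenever the closed loop returns to the cell in which that plan starts.

If $|p_t|\ge2$, let $q_t$ be the plan obtained by deleting the first pair of $p_t$. Let $c_t$ be the cell in which $q_t$ starts, and put $\Psi_t=J^g(q_t)$. The plan $q_t$ starts within $\rho$ of $\hat z_{t+1}$, so every $q_i$ with $c_i=c_t$ starts within $2\rho$ of $\hat z_{t+1}$. Lemma 1(i) therefore yields
$$\Phi_{t+1}\le J^g(p_t)-\ell(\xi_t)+g, \tag{6}$$
$$\Phi_{t+1}\le\Psi_i+\bar\sigma\qquad\text{whenever }c_i=c_t. \tag{7}$$
In (7), the time $i$ may be earlier or later than $t$.

**Proposition 1.** *Let Assumptions 1 and 2 hold, $N>M$ and $x(0)\in\bar{\mathbb X}_\infty\oplus\Omega$. Then (4) is feasible, $\Phi_t<0$ and $|p_t|\ge2$ for all $t\ge0$.*

*Proof.* Let $n_t\le K$ be the number of distinct cells among $c_0,\dots,c_{t-1}$. We prove by induction that (4) is feasible and
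$$\Phi_t\le-(M-n_t)(g+\bar\sigma). \tag{8}$$
For $t=0$, (3) gives $\Phi_0\le\mathcal V_N(x(0))-Ng=-M(g+\bar\sigma)$.

Suppose the claim holds up to time $t$. Then $\Phi_i\le-g$ for all $i\le t$. A plan of length one has objective value greater than $-g$, because $\ell>0$. Thus $|p_i|\ge2$ for $i\le t$, and $q_t$ is feasible at time $t+1$.

Let $i\le t$ be the first time with $c_i=c_t$. Then $n_i+1=n_{i+1}\le n_{t+1}$. Since $\Psi_i\le\Phi_i+g$, (7) gives
$$\Phi_{t+1}\le\Phi_i+g+\bar\sigma\le-(M-n_i-1)(g+\bar\sigma)\le-(M-n_{t+1})(g+\bar\sigma).\qquad∎$$

Next we estimate $g$. Define
$$\varepsilon(N)=\frac{2M\Delta}{N-M}.$$

**Proposition 2.** *Let Assumptions 1 and 2 hold. There is a function $b:\bar{\mathbb X}_\infty\to(0,\infty)$, independent of $N$ and taking at most $K$ values, such that $b\le\ell^\star$ and*
$$g\le b(z)+\varepsilon(N) \tag{9}$$
*whenever $N>M$, $z\in\bar{\mathbb X}_\infty$ and $x(0)-z\in\Omega$.*

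*Proof.* Call an infinite sequence $\xi(k)\in\bar{\mathbb Z}$ a *chain* if $F(\xi(k))$ and $z(k+1)$ lie in a common cell for every $k$. Its average cost is the lower limit of the averages of
$$a_k=\ell(\xi(k))+\sigma\big(\|z(k+1)-F(\xi(k))\|\big).$$
Let $b(z)$ be the infimum of this cost over chains starting at $z$. Admissible trajectories are chains, so $b(z)\le\ell^\star(z)\le\ell_{\max}$.

A chain from $z$ consists of a pair $(z,v)\in\bar{\mathbb Z}$ followed by an arbitrary chain starting in the cell of $F(z,v)$. The first term does not affect the average. Hence $b(z)$ equals the infimal average cost of the chains starting in one particular cell, and $b$ takes at most $K$ values.

Fix a chain from $z$ and an index $i\ge0$. We shorten the part of the chain before $i$. Set $k_0=0$. While $k_j<i$, let $k_{j+1}$ be the largest $k\le i$ for which $z(k)$ lies in the cell of $z(k_j+1)$. The indices increase strictly and end at some $k_h=i$. Each of $k_1,\dots,k_h$ is the last visit to its cell up to time $i$. These cells are therefore distinct, and $h\le K$.

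Since $F(\xi(k_j))$ and $z(k_{j+1})$ share a cell,
$$\xi(k_0),\dots,\xi(k_h),\xi(i+1),\dots,\xi(i+N)$$
is a plan from $z$. Truncating it to length $N$ does not increase its cost, so
$$\mathcal V_N(x(0))\le M\Delta+\sum_{k=i+1}^{i+N}a_k.$$
Splitting the chain into consecutive blocks of length $N$ shows that the infimum of the last sum over $i$ is at most $N$ times the average cost. Taking the infimum over chains gives $\mathcal V_N(x(0))\le Nb(z)+M\Delta$. By (3),
$$g\le b(z)+\frac{M\,(b(z)+\bar\sigma+\Delta)}{N-M}\le b(z)+\varepsilon(N).\qquad∎$$

The next lemma will allow the correction step to absorb $\varepsilon(N)$.

**Lemma 2.** *Let Assumptions 1 and 2 hold. For every $b\in\mathbb R$ there is $\theta(b)>0$ with the following property. If $1\le j\le K$ and $\xi^1,\dots,\xi^j\in\bar{\mathbb Z}$ satisfy $\sum_i\ell(\xi^i)\le j(b+\theta(b))$, then there are $\bar\xi^i\in\bar{\mathbb Z}$ with $\|\bar\xi^i-\xi^i\|\le r$ and $\sum_i\ell(\bar\xi^i)\le jb$.*

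*Proof.* Otherwise there are counterexamples for a sequence $\theta\to0$. Along a subsequence, $j$ is constant and the tuples converge to some $(\bar\xi^1,\dots,\bar\xi^j)\in\bar{\mathbb Z}^j$. By continuity, $\sum_i\ell(\bar\xi^i)\le jb$. This limit is componentwise within $r$ of all sufficiently late counterexamples, a contradiction. ∎

**Theorem 1.** *Let Assumptions 1 and 2 hold, $\sigma=0$ and $N\ge K+2$. Let $z\in\bar{\mathbb X}_\infty$ and $x(0)-z\in\Omega$. Then the scheme (3)–(5) is feasible and satisfies the constraints at all times. Moreover:*

*(i) For all $t_0\ge0$ and $T\ge1$,*
$$\sum_{t=t_0}^{t_0+T-1}\ell(\tilde\xi_t)\le T\big(\ell^\star(z)+\varepsilon(N)\big)+K\Delta .$$

*(ii) There is $N_0$, independent of $z$, $x(0)$ and the disturbances, such that for $N\ge N_0$ and all $t_0\ge0$, $T\ge1$,*
$$\sum_{t=t_0}^{t_0+T-1}\ell(\tilde\xi_t)\le T\ell^\star(z)+K\Delta. \tag{10}$$
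*In particular, $J_\infty^{\rm cl}\le\ell^\star(z)$ for $N\ge N_0$.*

*Proof.* Feasibility and constraint satisfaction follow from Proposition 1 and Lemma 1.

*Step 1: A potential on the cells.* For every cell $c$ that occurs in the sequence $(c_t)$, put
$$P(c)=\inf\{\Psi_i\mid i\ge0,\ c_i=c\}\ge-Ng.$$
Let $t\ge1$. By (7), $\Phi_t\le P(c_{t-1})$, and by definition $\Psi_t\ge P(c_t)$. Since $\sigma=0$,
$$\ell(\xi_t)-g=\Phi_t-\Psi_t\le P(c_{t-1})-P(c_t). \tag{11}$$

*Step 2: Decomposition into short cycles.* Regard each time $t=t_0+1,\dots,t_0+T-1$ as an edge from $c_{t-1}$ to $c_t$. These edges form a walk on at most $K$ vertices. Repeatedly removing simple cycles splits it into cycles of at most $K$ edges and a path of at most $K-1$ edges. The times on the path, together with $t_0$, contribute at most $K\Delta$ to the cost.

If $I$ is the set of times on one cycle, then (11) telescopes over $I$. With (9) we obtain
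$$\sum_{t\in I}\ell(\xi_t)\le|I|\,g\le|I|\big(b(z)+\varepsilon(N)\big). \tag{12}$$
Summing over the cycles and using $\ell(\tilde\xi_t)\le\ell(\xi_t)$ and $0<b(z)\le\ell^\star(z)$ proves (i).

*Step 3: Removal of the error.* Since $b$ takes finitely many values, there is $N_0>M$ such that $\varepsilon(N_0)\le\theta(b(z))$ for all $z\in\bar{\mathbb X}_\infty$. Let $N\ge N_0$. By (12) and Lemma 2, each cycle $I$ has pairs $\bar\xi_t\in\bar{\mathbb Z}$ with $\|\bar\xi_t-\xi_t\|\le r$ and mean cost at most $b(z)$. All $t\in I$ satisfy $t\ge1$, so Lemma 1(ii) gives
$$\sum_{t\in I}\ell(\tilde\xi_t)\le\sum_{t\in I}\ell(\bar\xi_t)\le|I|\,\ell^\star(z).$$
Summing over the cycles proves (10). ∎

**Corollary 1.** *In Theorem 1(ii), let $\ell=L_\pi^{\max}$, and suppose that some admissible trajectory from $z$ converges to the ROSS. Then the real closed loop satisfies*
$$\sum_{t=t_0}^{t_0+T-1}\big(L(x(t),u(t))-\ell_{\rm s}\big)\le K\Delta\qquad\text{for all }t_0\ge0,\ T\ge1.$$

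*Proof.* Continuity gives $\ell^\star(z)\le\ell_{\rm s}$, and $x(t)-\tilde z_t\in\Omega$ gives $L(x(t),u(t))\le\ell(\tilde\xi_t)$. Now apply (10). ∎

**Remark 2.** The corresponding bound of Schwenkel et al. (2020) grows like $T\varepsilon_1(N-1)$. In addition, $\ell^\star(z)$ is smaller than $\ell_{\rm s}$ whenever reachable non-stationary operation is cheaper. Both numbers are nominal benchmarks, and we do not claim min-max optimality among all feedback laws.

The number $K$ can grow exponentially with the state dimension. For linear systems with convex constraints it can be avoided.

**Proposition 3.** *Let Assumptions 1 and 2 hold and $\sigma=0$. Let $F$ be affine and $\bar{\mathbb Z}$ convex with diameter at most $D$, where $D\ge2\rho$. Put*
$$a=\rho/D,\qquad R=1+\left\lceil\frac{\ln(1/a)}{\ln(1+a)}\right\rceil,\qquad\ell^\circ=\inf_{z\in\bar{\mathbb X}_\infty}\ell^\star(z).$$
*For $N>R$, replace (3) by $g=(U_N+R\Delta)/(N-R)$, where $U_N$ is the least cost of an admissible trajectory of length $N$ with free initial state. Then, for every $x(0)\in\bar{\mathbb X}_\infty\oplus\Omega$, the scheme is feasible at all times and*
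$$J_\infty^{\rm cl}\le\ell^\circ+\frac{2R\Delta}{N-R}.$$
*If $\ell$ is convex, the right-hand side can be lowered by $(r/D)(\ell^\circ-\min_{\bar{\mathbb Z}}\ell)$.*

*Proof.* Let $\xi^\circ(\cdot)=(z^\circ(\cdot),v^\circ(\cdot))$ attain $U_N$. The block argument of Proposition 2 gives $U_N\le N\ell^\circ$, hence $g\le\ell^\circ+2R\Delta/(N-R)$.

Set $s_k=\min\{1,a(1+a)^k\}$, so that $s_k=1$ for $k\ge R-1$. Given a plan $\xi(\cdot)$ of length at least $R$, form the sequence
$$(1-s_k)\xi(k)+s_k\xi^\circ(k),\qquad 0\le k<N,$$
read as $\xi^\circ(k)$ when $s_k=1$. It lies in $\bar{\mathbb Z}$. Its defect is zero if $s_k=1$, and otherwise equals
$$\big\|(1-s_k)\big(z(k+1)-F(\xi(k))\big)+(s_{k+1}-s_k)\big(z^\circ(k+1)-z(k+1)\big)\big\|\le(1-s_k)\rho+as_kD=\rho.$$
It is thus a plan of length $N$. It starts within $aD=\rho$ of $z(0)$ and costs at most $U_N+R\Delta=(N-R)g$.

At time zero, apply this construction to an infinite admissible trajectory with $x(0)-z(0)\in\Omega$, using the weights $0,s_0,s_1,\dots$ instead. The initial state is then unchanged, all defects are at most $aD$, and the same cost bound holds. Hence $\Phi_0\le-Rg$.

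If $\Phi_t\le-Rg$, then $|p_t|>R$ because $\ell>0$. Applying the construction to $q_t$ and using Lemma 1(i) gives $\Phi_{t+1}\le-Rg$. This proves feasibility. Summing (6) yields
$$\sum_{t<T}(\ell(\xi_t)-g)\le\Phi_0-\Phi_T\le Ng,$$
and so $J_\infty^{\rm cl}\le g$.

For convex $\ell$, move $\xi_t$ by the fraction $r/D$ towards a minimizer of $\ell$. Lemma 1(ii) gives $\ell(\tilde\xi_t)\le(1-r/D)\ell(\xi_t)+(r/D)\min\ell$ for $t\ge1$. Averaging proves the last claim. ∎

We next check that the scheme also covers the setting of the earlier theorem, where the tube may have no margin. Assumptions 3–7 of Schwenkel et al. (2020) include (2) and imply the following two properties.

- **(H1)** There is $C_0>0$ such that every $z\in\bar{\mathbb X}_\infty$ has an admissible trajectory with $\sum_{k<N}\ell(\xi(k))\le N\ell_{\rm s}+C_0$ for all $N$. This follows from Lipschitz continuity and exponential reachability.
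- **(H2)** There is $r_0>0$ with $\{z_{\rm s}\}\oplus B_{r_0}\subseteq\bar{\mathbb X}_\infty$. This follows from local controllability at an interior ROSS.

**Proposition 4.** *Let Assumption 1, (1) with $\rho=0$, (2), (H1) and (H2) hold. Put $C_1=C_0+2\lambda_{\max}$, and run (4)–(5) with $\rho=0$, $\sigma=0$ and $g=\ell_{\rm s}+2C_1/N$. If $N>2+2C_1/\alpha(r_0)$ and $x(0)\in\bar{\mathbb X}_\infty\oplus\Omega$, then the scheme is feasible at all times and*
$$J_T^{\rm cl}\le\ell_{\rm s}+2C_1/N+C_1/T.$$

*Proof.* Suppose $x(t)\in\bar{\mathbb X}_\infty\oplus\Omega$, and write $p_t=(\xi(k))_{k<\tau}$. By (2) and (H1),
$$\sum_{k<\tau}\alpha(\|\xi(k)-\xi_{\rm s}\|)-2\lambda_{\max}-2C_1\tau/N\le\Phi_t\le C_0-2C_1. \tag{13}$$
It follows that $\tau\ge N/2$ and that the sum is at most $C_1$. By the choice of $N$, some $k\ge1$ satisfies $\|\xi(k)-\xi_{\rm s}\|<r_0$. Then (H2) gives $z(1)\in\bar{\mathbb X}_\infty$, and (1) gives $x(t+1)-z(1)\in\Omega$. Feasibility follows by induction.

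The plan $q_t$ is feasible at time $t+1$, so (6) holds. By (13), all $\Phi_t$ lie in an interval of length $C_1$. Summing (6) and using $\ell(\tilde\xi_t)\le\ell(\xi_t)$ completes the proof. ∎

## 4. Practical Convergence

Schwenkel et al. (2020, Theorem 2) obtain practical convergence by adding a dissipation inequality for the closed-loop nominal sequence to their other assumptions. Related tube schemes put the storage function into a constraint or cost on the initial tube (Bayer et al., 2018; Villanueva et al., 2020). Our controller needs only a bound on its modulus of continuity.

**Assumption 3.** Inequality (2) holds, and $|\lambda(y)-\lambda(y')|\le\sigma(\|y-y'\|)$ for all $y,y'$ in the union of $F(\bar{\mathbb Z})$ and the state projection of $\bar{\mathbb Z}$.

Such a $\sigma$ exists for every continuous $\lambda$. The ROSS may lie on the boundary of the constraints and need not be locally controllable. Write $d_t=\|\xi_t-\xi_{\rm s}\|$.

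**Theorem 2.** *Let Assumptions 1–3 hold. There are $C>0$ and $\chi\in\mathcal K_\infty$, independent of $N$, with the following property. If $N\ge2M$ and $x(0)-z\in\Omega$ for some $z\in\bar{\mathbb X}_\infty$ with $\ell^\star(z)\le\ell_{\rm s}$, then the scheme (3)–(5) satisfies*
$$d_t\le\chi\Big(\max\Big\{\min\Big\{d_0,\ \alpha^{-1}\Big(\frac C{t+1}\Big)\Big\},\ \alpha^{-1}\big(2\varepsilon(N)\big)\Big\}\Big)\qquad\text{for all }t\ge0. \tag{14}$$
*Further, there are $N_1$ and $t_1$, common to all these initial states, such that*
$$x(t)\in\{z_{\rm s}\}\oplus\Omega\quad\text{and}\quad\ell(\tilde\xi_t)\le\ell_{\rm s}\qquad\text{for all }N\ge N_1,\ t\ge t_1.$$

*Proof.* Write $\varepsilon=\varepsilon(N)$. Proposition 2 gives $g\le\ell_{\rm s}+\varepsilon$, and $N\ge2M$ gives $N\varepsilon\le4M\Delta$.

*Step 1: A decrease inequality.* Put $W_t=J^g(p_t)+\lambda(z_t)$. By Assumption 3 and the penalty in (4),
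$$W_{t+1}\le\Phi_{t+1}+\lambda(\hat z_{t+1}). \tag{15}$$
Combining this with (6) and (2) yields
$$W_{t+1}\le W_t-\alpha(d_t)+\varepsilon. \tag{16}$$
Summing (2) along $p_t$, and bounding the change of $\lambda$ across each defect by its penalty, gives $W_t\ge-N\varepsilon-\lambda_{\max}$. Also $W_0\le\lambda_{\max}$, since $\Phi_0<0$. Thus $W_0-W_t\le C/2$ for all $t$, where $C=8M\Delta+4\lambda_{\max}$.

*Step 2: Visits near the ROSS.* Let $\delta\ge\alpha^{-1}(2\varepsilon)$, and call a time $t$ *good* if $d_t\le\delta$. At every other time, (16) gives
$$W_t-W_{t+1}\ge\alpha(d_t)/2>\alpha(\delta)/2. \tag{17}$$
Since $W_t$ is bounded below, there are infinitely many good times. Moreover, one of $0,\dots,t$ is good if $\delta\ge d_0$ or if $\alpha(\delta)\ge C/(t+1)$.

*Step 3: Excursions between visits.* Choose $\omega\in\mathcal K_\infty$ with $\|F(\xi)-z_{\rm s}\|\le\omega(\|\xi-\xi_{\rm s}\|)$ on $\bar{\mathbb Z}$, and define $\delta_0$ by $\delta_0+\omega(\delta_0)=2\rho$. Suppose $\delta\le\delta_0$, and let $i<j$ be consecutive good times. Then
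$$\|z_j-\hat z_{i+1}\|\le\delta+\omega(\delta)\le2\rho.$$
By Lemma 1(i), the later plan $p_j$ was already feasible at time $i+1$. Optimality, (15) and Assumption 3 imply
$$W_{i+1}\le W_j+2\sigma(\delta+\omega(\delta)).$$
With (17), this gives $\sum_{i<k<j}\alpha(d_k)\le4\sigma(\delta+\omega(\delta))$. Hence $d_k\le\chi(\delta)$ from the first good time on, where
$$\chi(\delta)=\delta+\alpha^{-1}\big(4\sigma(\delta+\omega(\delta))\big)+\frac{\delta}{\delta_0}\operatorname{diam}\bar{\mathbb Z}.$$
For $\delta>\delta_0$ this bound is trivial. Taking $\delta$ to be the argument of $\chi$ in (14) and using Step 2 proves (14).

Finally, (14) provides $N_1$ and $t_1\ge1$ such that $d_t\le r$ for $N\ge N_1$ and $t\ge t_1$. Since $x(t)-z_t\in\Omega_\rho$ and $r\le\rho$, we get $x(t)-z_{\rm s}\in\Omega$. Lemma 1(ii) gives $\ell(\tilde\xi_t)\le\ell_{\rm s}$. ∎

**Remark 3.** Estimate (14) concerns the planned pairs $\xi_t$. The corrected pairs may stay away from $\xi_{\rm s}$. We do not claim Lyapunov stability of $\{z_{\rm s}\}\oplus\Omega$.

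## 5. Examples

The first two examples use a finite directed graph with vertices in $\{0,\dots,q\}$, edge set $E$ and edge costs $\gamma_{ij}>0$. To realize it as a control system, take $x\in\mathbb R$, $u,v\in\mathbb R^2$ and
$$f=u_1+w,\quad\mathbb W=[-\tfrac1{16},\tfrac1{16}],\quad\Omega=[-\tfrac18,\tfrac18],\quad\mathbb Z=[-1,q+1]^2\times[-\tfrac14,\tfrac14],$$
$$\pi(x,v)=\Big(v_1,\ \min_{(i,j)\in E}\max\{|x-i|,|v_1-j|,|v_2|\}\Big).$$
Let $L$ be Lipschitz and equal to $\gamma_{ij}$ where $|x-i|\le1/4$ and $|u_1-j|\le1/4$, and let $\ell=L_\pi$.

Then $\bar{\mathbb Z}$ consists of one box $|z-i|\le1/8$, $|v_1-j|\le1/4$, $|v_2|\le1/4$ for each edge. Assumption 2 holds with $\rho=1/64$, and 16 cells per vertex suffice. Plans follow walks in the graph, and every walk is realized by an admissible trajectory. The free initial state cannot change the current vertex, and (5) cannot change the chosen edge.

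**Example 1 (the earlier scheme has to be modified).** Take vertices $A,P,Q,S$ with the following edges.

| Edge | $A\to A$ | $A\to P$ | $P\to Q$ | $Q\to P$ | $P\to S$ | $S\to S$ |
|---|---|---|---|---|---|---|
| Cost | 5 | 4 | 1 | 7 | 7 | 4 |

The center of the box of $S\to S$ is a ROSS with $\ell_{\rm s}=4$. It is interior, locally controllable and reachable in finitely many steps. Inequality (2) holds without the strictness term, with $\lambda=-3$ within distance $1/4$ of $Q$ and $\lambda=0$ elsewhere.

Let $N\ge3$ be odd. A walk of length $N$ from $A$ with $j<N$ initial loops costs $4N+j-3$, $4N+j$ or $4N+j+3$, according as it ends at $Q$, $P$ or $S$. It can end at $Q$ only if $j$ is odd. Staying at $A$ costs $5N$. The optimum therefore has $j=1$.

The fixed-horizon scheme of Schwenkel et al. (2020) thus stays at $A$ forever, with average cost 5, whereas Theorem 1(ii) guarantees at most 4. This waiting mechanism is due to Müller and Grüne (2016).

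**Example 2 (sharpness).** Let $k\ge1$, $K=16(2k+1)$ and $N\ge K+2$. From one initial vertex, attach two disjoint paths of $k$ edges, each ending in a self-loop. On the first path the edges cost 3 and the loop costs 2. On the second the edges cost 1 and the loop costs $2+k/N$. Thus $\ell^\star=2$ at the initial vertex, and $\Delta=3$.

For every length $\tau\le N$, the cost of the second walk minus that of the first is
$$-2\min\{\tau,k\}+\max\{\tau-k,0\}\,k/N<0.$$
Any scheme that follows a plan of least cost for its length therefore takes the second path. It incurs
$$J_\infty^{\rm cl}-\ell^\star=\frac kN\ge\frac{K\Delta}{144N}.$$
So for $N\ge2M$, the error in Theorem 1(i) is optimal for such schemes up to an absolute factor. Also, $N_0$ in Theorem 1(ii) cannot be bounded in terms of $K$ and $\Delta$ alone.

**Example 3 (the margin cannot be omitted).** Define $h(x)=\min\{2x,1/2\}$ on $[0,1]$ and extend it by $h(x+1)=h(x)+1/2$. Take $\pi(x,v)=v$, $\ell=1-z-\tfrac34v$ and
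$$f=h(x)+u+w,\quad\mathbb W=[-\tfrac12,\tfrac12],\quad\Omega=[-1,1],\quad\mathbb Z=[-1,\tfrac54]\times[0,\tfrac14].$$
Since $h$ is nondecreasing, (1) holds with $\rho=0$. We have $\bar{\mathbb Z}=[0,1/4]^2$, $F=2z+v$ on this set, $\bar{\mathbb X}_\infty=\{0\}$ and $\xi_{\rm s}=0$. Inequality (2) holds with $\lambda(z)=-2z$ on $[0,1]$. Let $x(0)=1$, from which $u\equiv0$ is robustly admissible.

For plans of length $\tau\ge2$, the constraints reduce to nonnegativity, $v(\tau-1)\le1/4$ and the budget
$$2^{\tau-1}z(0)+\sum_{k=0}^{\tau-2}2^{\tau-2-k}v(k)\le\tfrac14 .$$
Per unit of this budget, $z(0)$ lowers the cost by $2-2^{1-\tau}$, and $v(k)$ lowers it by $2-2^{k-\tau}$. The optimal plan therefore starts with $(0,2^{-\tau})$. For $\tau=1$ it is $(1/4,1/4)$. Step (5) with $\rho=0$ changes neither pair.

Thus $u(0)>0$ for every horizon and every $g$. Under $w\equiv1/2$ we get $x(1)>1$. Afterwards $x(t+1)-1\ge2(x(t)-1)$ for as long as the constraints hold, so they are violated in finite time.

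## 6. Conclusion

For continuous systems with compact constraints, a positive margin in the tube can replace dissipativity and controllability in robust economic MPC without terminal conditions. With a free prediction length, small defects and a corrected first move, the best nominal average cost is met without error from a finite horizon on. That horizon depends on the system, while an $O(1/N)$ bound holds from $N=K+2$ on. If the problem is also strictly dissipative with continuous storage and the ROSS is reachable, then a defect penalty and a long horizon bring the real state into the optimal tube in finite time.
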